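# THE GENERALIZATION ERROR OF THE DUALITY GAP: A PROOF BY ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duality gap measures how far a Generative Adversarial Network (GAN) is from equilibrium. The main theorem of *DG-GAN: The GAN with the Duality Gap* bounds its generalization error by empirical Rademacher complexities. Bounds of this kind are usually obtained by combining symmetrization, the contraction lemma and McDiarmid's inequality. This paper replaces all three by one telescoping sum. The proof is self-contained and lowers the constant in both confidence terms from $12$ to $4\sqrt3$. We also show that one factor in the printed statement is wrong for high dimensional data, and we prove the corrected statement.

## 1 INTRODUCTION

A GAN (Goodfellow et al., 2014) learns a distribution through a game between a discriminator $f\in\mathcal F$ and a generator $g\in\mathcal G$, with payoff

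$$V(f,g)=\underset{x\sim p_{data}}{E}[\phi(f(x))]+\underset{z\sim p_z}{E}[\phi(1-f(g(z)))].\tag{1}$$

The DG-GAN paper, cited below as [DG], trains the players by minimizing the duality gap of this game. Only an empirical gap is available in training, so the method rests on Theorem 4.1 of [DG], which compares it with the population gap.

The usual proof of such a theorem has three stages. Symmetrization introduces random signs. The contraction lemma, proved by an induction over the sample, removes $\phi$. McDiarmid's inequality, proved by a second induction using a martingale and Hoeffding's lemma, turns expectations into tail bounds.

One pass over the sample is enough. We exchange each centered loss term directly for a signed discriminator term. This exchange is valid under every distribution of the sample point. We can therefore perform it under an exponentially tilted distribution, where it bounds the derivative of the logarithm of the moment generating function.

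The contributions are as follows.

- We prove the generalization error bound, with smaller constants, by one telescoping sum. The only inequalities quoted in the main proof are those of Cauchy–Schwarz and Markov.
- We recover the printed inequality verbatim for real-valued generators, the case in which [DG] defines all its terms. For vector-valued generators we prove a corrected form and show that the corrections are necessary.
- We deduce the bound for neural networks without an entropy integral.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. The main proof occupies Appendices A.1 and A.2. The rest of Appendix A proves the consequences, and Appendix B gives the counterexamples.

## 2 RELATED WORK

Grnarova et al. (2018) proposed the duality gap for evaluating GANs. Arora et al. (2017) and Zhang et al. (2018) proved generalization bounds for distances defined by a discriminator class. Jiang et al. (2019) treated spectrally bounded networks by covering their weight matrices and applying Dudley's integral, and [DG] follows their analysis. We use their cover at a single scale.

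The closest earlier argument is the standard Rademacher bound (Bartlett & Mendelson, 2002; Mohri et al., 2018) followed by contraction (Ledoux & Talagrand, 1991). As used in [DG], it applies McDiarmid's inequality (McDiarmid, 1989) twice to each function class. The shortest variant we know applies it once, to the deviation minus twice the empirical complexity. That variant still needs all three stages, and it gives $3$ where Lemma 4.1 below has $\sqrt3$. Self-bounding inequalities give sharper confidence terms when the complexity is small (see Pellegrina, 2020), but require more machinery.

The individual devices in our proof are known. Replacing one summand at a time is Lindeberg's method. Swapping a sample point with an independent copy inside an optimizer is familiar from stability analysis (Bousquet & Elisseeff, 2002). The comparison of two maximizers comes from proofs of contraction (Meir & Zhang, 2003; Maurer, 2016). Chatterjee (2007) used exchangeable pairs to bound the derivative of a moment generating function. Maurer (2012) worked with conditional tilted measures and their covariances, together with tensorization of entropy, which we do not need. What we add is the combination: one exchange step, carried out under the tilted measure.

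## 3 THE DUALITY GAP

Discriminators are $L_{\mathcal F}$-Lipschitz maps $\mathbb R^d\to\mathbb R$, and generators are $L_{\mathcal G}$-Lipschitz maps $\mathbb R^{d_z}\to\mathbb R^d$, for the Euclidean norms. The function $\phi$ is $\rho$-Lipschitz. The samples $X=(x_1,\dots,x_n)\sim p_{data}^n$ and $Z=(z_1,\dots,z_m)\sim p_z^m$ are independent.

The distributions $p_{data}$ and $p_z$ are supported in the balls of radii $B_X$ and $B_Z$ about the origin. Although [DG] calls the noise Gaussian, it also assumes it bounded, and its proof uses the bound at every possible sample point. A truncated Gaussian meets this hypothesis.

**Definition 3.1.** *(Duality Gap) For $(f^*,g^*)\in\mathcal F\times\mathcal G$,*

$$DG=\sup_{f\in\mathcal F}V(f,g^*)-\inf_{g\in\mathcal G}V(f^*,g).\tag{2}$$

*Replacing the expectations in (1) by averages over $X$ and $Z$ defines $\widehat V$ and $\widehat{DG}$.*

The pair $(f^*,g^*)$ may be fixed or may depend measurably on $X$. It may not depend on $Z$, since the bound is then false (Appendix B.3).

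## 4 THE GENERALIZATION ERROR BOUND

**Definition 4.1.** *(Rademacher Complexity) For a class $\mathcal U$ of real functions and a sample $Y=(y_1,\dots,y_N)$,*

$$\widehat{\mathcal R}_Y(\mathcal U)=E_\epsilon\sup_{u\in\mathcal U}\frac1N\sum_{i=1}^N\epsilon_iu(y_i),$$

*where the $\epsilon_i$ are independent uniform signs. For functions with values in $\mathbb R^q$, the coordinatewise complexity $\widehat{\mathcal R}^{vec}_Y(\mathcal U)$ has $\langle\eta_i,u(y_i)\rangle$ in place of $\epsilon_iu(y_i)$, with independent $\eta_i$ uniform on $\{-1,1\}^q$.*

Both complexities are nonnegative. Throughout, $0<\delta<1/3$ and $\tau_N=\sqrt{\log(2/\delta)/(2N)}$.

**Theorem 4.1.** *Let $C_Z=\widehat{\mathcal R}_Z(f^*\circ\mathcal G)$. If $d=1$, one may instead take $C_Z=L_{\mathcal F}\widehat{\mathcal R}_Z(\mathcal G)$. With probability at least $1-3\delta$,*

$$\begin{aligned}|DG-\widehat{DG}|\le{}&4\rho\widehat{\mathcal R}_X(\mathcal F)+2\rho\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)+2\rho C_Z\\&+4\sqrt3\,\rho L_{\mathcal F}\,(B_X\tau_n+L_{\mathcal G}B_Z\tau_m).\end{aligned}\tag{3}$$

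The theorem follows from three applications of the next lemma. We write $Ph=\int h\,dP$, and $\widehat P$ for the empirical distribution.

**Lemma 4.1.** *Let $Y\sim P^N$. Let $(h_s,u_s)_{s\in S}$ be a nonempty countable family of pairs of measurable real functions. Suppose that each function has its range in an interval of length $\alpha$, and that*

$$|h_s(y)-h_t(y)|\le|u_s(y)-u_t(y)|\qquad\text{for all }s,t,y.\tag{4}$$

*Then with probability at least $1-\delta$,*

$$\sup_s|Ph_s-\widehat Ph_s|\le2\widehat{\mathcal R}_Y(\{u_s\})+\sqrt3\,\alpha\tau_N.\tag{5}$$

For comparison, the inequality printed in Theorem 4.1 of [DG] is

$$\begin{aligned}|DG-\widehat{DG}|\le{}&4\rho\widehat{\mathcal R}_X(\mathcal F)+2\rho L_{\mathcal G}\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)+2\rho L_{\mathcal F}\widehat{\mathcal R}_Z(\mathcal G)\\&+12\rho L_{\mathcal F}\,(B_X\tau_n+L_{\mathcal G}B_Z\tau_m).\end{aligned}\tag{6}$$

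For $d\ge2$, [DG] does not define $\widehat{\mathcal R}_Z(\mathcal G)$, but its proof relies on the property

$$\widehat{\mathcal R}_Z(f^*\circ\mathcal G)\le L_{\mathcal F}\widehat{\mathcal R}_Z(\mathcal G).\tag{7}$$

**Corollary 4.1.** *Inequality (6) holds with probability at least $1-3\delta$ in each of the following cases:*

*(a) $d=1$, with any $L_{\mathcal G}$;*

*(b) $d$ is arbitrary, $L_{\mathcal G}\ge1$, and $\widehat{\mathcal R}_Z(\mathcal G)$ is defined in any way that satisfies (7).*

The condition on $L_{\mathcal G}$ in (b) cannot be removed. For every $0<L_{\mathcal G}<1$, inequality (6) fails in high dimension (Appendix B.1). The correct second term is the one in (3), which holds for all $L_{\mathcal G}$.

To express (3) through the coordinatewise complexity, one uses a known conversion. We reproduce its proof for completeness and claim no simplification of it.

**Lemma 4.2.** *(Maurer, 2016) $\ \widehat{\mathcal R}_Z(f^*\circ\mathcal G)\le\sqrt2\,L_{\mathcal F}\widehat{\mathcal R}^{vec}_Z(\mathcal G)$.*

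Thus $\sqrt2\,\widehat{\mathcal R}^{vec}_Z(\mathcal G)$ satisfies (7). The factor $\sqrt2$ cannot be lowered in the resulting bound on the duality gap (Appendix B.2).

Now consider networks $a_H\circ W_H\circ\dots\circ a_1\circ W_1$ with spectral norms $\|W_i\|\le B_i$. The activations $a_i$ are fixed, are $1$-Lipschitz and vanish at $0$. The last condition is explicit in Jiang et al. (2019) and is used in equation (30) of [DG]. The width is the largest dimension of any layer, including the input.

**Lemma 4.3.** *Let $\mathcal U$ be a class of such networks with width $w$ and output dimension $q$. If $\|y_i\|\le B$ for all $i$ and $\beta=B\prod_iB_i$, then*

$$\widehat{\mathcal R}^{vec}_Y(\mathcal U)\le4\beta w\sqrt{\frac{qH\log(2H\sqrt N)}{N}}.$$

Substituting Lemmas 4.2 and 4.3 in (3) gives the bound for networks.

**Theorem 4.2.** *Suppose both players are such networks, and the discriminator has width $d_f$, depth $H$ and norm bounds $B_i$. Put $\beta=B_X\prod_iB_i$. With probability at least $1-3\delta$,*

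$$|DG-\widehat{DG}|\le16\rho\beta d_f\sqrt{\frac{H\log(2H\sqrt n)}{n}}+4\sqrt3\,\rho L_{\mathcal F}B_X\tau_n+O\Big(\sqrt{\frac{\log(2m)}{m}}\Big),\tag{8}$$

*where the implied constant does not depend on $n$, $m$ or the samples.*

Theorem 4.2 of [DG] has the leading term $48\rho\beta d_f\sqrt{H\log(2H\beta\sqrt{d_fn})/n}$. (It prints $B_Z$ there, but the lemma from which it is derived gives $B_X$.) As $n\to\infty$ and $m/n\to\infty$, the first term of (8) is asymptotic to one third of this, and the last term is of smaller order. So (8) implies that theorem too.

## 5 CONCLUSION

The generalization error bound for the duality gap follows from one exchange inequality, summed over the sample under a tilted measure. The argument needs no separate symmetrization, contraction or concentration theorem, and it improves the confidence terms. Two questions remain: the best constant in Lemma 4.1, and an extension of the method to untruncated Gaussian noise.

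## REFERENCES

[DG] *DG-GAN: The GAN with the Duality Gap.* Manuscript.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

P. Grnarova et al. Evaluating GANs via duality. Preprint, 2018.

H. Jiang, Z. Chen, M. Chen, F. Liu, D. Wang, and T. Zhao. On computation and generalization of GANs with spectrum control. *ICLR*, 2019. arXiv:1812.10912.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.

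M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse* 9, 2000.

A. Maurer. Thermodynamics and concentration. *Bernoulli* 18, 2012.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

L. Pellegrina. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103, 2020.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

P. Zhang, Q. Liu, D. Zhou, T. Xu, and X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

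## A THE PROOFS

### A.1 THE PROOF OF LEMMA 4.1

**Proof.** Assume $\alpha>0$, since otherwise the left side of (5) is zero. We may also assume $S$ finite. Indeed, keep the right side of (5) fixed and let the supremum on the left run over finite sets increasing to $S$. The failure events increase, and the finite case bounds the probability of each by $\delta$.

*The exchange.* For real numbers $a_r,w_r$ and any $s,t\in S$,

$$\frac{a_s+a_t}2+|w_s-w_t|\le E_\epsilon\max_r\,[a_r+2\epsilon w_r].\tag{9}$$

To see this, use whichever of $s,t$ has the larger $w$ when $\epsilon=1$, and the other when $\epsilon=-1$.

Let $y,y'$ be independent with an arbitrary common distribution $Q$. Let $s$ be the first maximizer of $a_r+Qh_r-h_r(y)$ in a fixed ordering of $S$, and let $t$ be defined in the same way from $y'$. Swapping $y$ and $y'$ shows that $Ea_s=Ea_t$ and $Eh_s(y')=Eh_t(y)$. Therefore

$$\begin{aligned}E\max_r\,[a_r+Qh_r-h_r(y)]&=E[a_s+h_s(y')-h_s(y)]\\&=E\Big[\frac{a_s+a_t}2+h_t(y)-h_s(y)\Big]\\&\le E\,E_\epsilon\max_r\,[a_r+2\epsilon u_r(y)],\end{aligned}\tag{10}$$

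by (4) and (9).

*The telescoping sum.* For $0\le k\le N$, define functions of $Y$ by

$$M_k=E_\epsilon\max_r\Big[\sum_{i\le k}\big(Ph_r-h_r(y_i)\big)+2\sum_{i>k}\epsilon_iu_r(y_i)\Big].$$

We must bound

$$T=M_N-M_0=N\Big(\max_r(Ph_r-\widehat Ph_r)-2\widehat{\mathcal R}_Y(\{u_r\})\Big).$$

The function $T$ is bounded, and changing one $y_i$ changes it by at most $\alpha+2\alpha$. For $\lambda\ge0$, let $E_\lambda$ denote expectation under the distribution proportional to $e^{\lambda T}dP^N$.

Fix $k$ and all sample points except $y_k$. The conditional distribution $Q_\lambda$ of $y_k$ is proportional to $e^{\lambda T}dP$, so $Q_0=P$. A variable confined to an interval has standard deviation at most half its length. Hence Cauchy–Schwarz gives

$$\Big|\frac d{d\lambda}Q_\lambda h_r\Big|=|\mathrm{Cov}_{Q_\lambda}(h_r,T)|\le\frac\alpha2\cdot\frac{3\alpha}2=:c,$$

and so $Ph_r\le Q_\lambda h_r+c\lambda$ for every $r$.

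Use this in the $k$th summand of $M_k$. Then apply (10) with $Q=Q_\lambda$ and

$$a_r=\sum_{i<k}\big(Ph_r-h_r(y_i)\big)+2\sum_{i>k}\epsilon_iu_r(y_i),$$

which does not involve $y_k$. Averaging over the remaining signs and sample points gives

$$E_\lambda M_k\le E_\lambda M_{k-1}+c\lambda.$$

Summing over $k$,

$$\frac d{d\lambda}\log Ee^{\lambda T}=E_\lambda T\le Nc\lambda,\qquad\text{so}\qquad Ee^{\lambda T}\le e^{Nc\lambda^2/2}.$$

Markov's inequality with $\lambda=b/(Nc)$ gives $\Pr(T>b)\le e^{-b^2/(2Nc)}$. This equals $\delta/2$ at $b=\sqrt3\,N\alpha\tau_N$. The family $(-h_s,u_s)$ satisfies the same hypotheses and gives the other tail. $\square$

### A.2 THE PROOF OF THEOREM 4.1

**Proof.** Consider the following three families.

| | Index | Distribution | $h$ | $u$ | $\alpha$ |
|---|---|---|---|---|---|
| 1 | $f\in\mathcal F$ | $p_{data}$ | $\phi(f)$ | $\rho f$ | $2\rho L_{\mathcal F}B_X$ |
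| 2 | $f\in\mathcal F$ | $p_z$ | $\phi(1-f\circ g^*)$ | $\rho f\circ g^*$ | $2\rho L_{\mathcal F}L_{\mathcal G}B_Z$ |
| 3 | $g\in\mathcal G$ | $p_z$ | $\phi(1-f^*\circ g)$ | $\rho f^*\circ g$ | $2\rho L_{\mathcal F}L_{\mathcal G}B_Z$ |

If $d=1$, we may instead take $u=\rho L_{\mathcal F}g$ in row 3. The Lipschitz assumptions give the hypotheses of Lemma 4.1 on the supports. Countability is no restriction: $\mathcal F$ and $\mathcal G$ have countable subsets dense for locally uniform convergence, and these give the same suprema.

Let $D_j=\sup|Ph-\widehat Ph|$ in row $j$. Passing from $V$ to $\widehat V$ changes the supremum in (2) by at most $D_1+D_2$, and the infimum by at most $D_1+D_3$. Thus

$$|DG-\widehat{DG}|\le2D_1+D_2+D_3.\tag{11}$$

Apply Lemma 4.1 to each row, conditionally on $X$ in rows 2 and 3. A union bound gives (3). $\square$

### A.3 THE PROOF OF COROLLARY 4.1

**Proof.** In case (b), each term of (3) is at most the corresponding term of (6).

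In case (a), we bound $D_2$ differently. On the support of $p_z$, the values of $g^*$ lie in an interval $I$ of length $2L_{\mathcal G}B_Z$, with left endpoint $v_0$. The function $\psi_f=\phi(1-f)$ is $\rho L_{\mathcal F}$-Lipschitz. In row 2 take $h_f=u_f=\psi_f\circ g^*-\psi_f(v_0)$, which changes neither $D_2$ nor $\alpha$. With $K=\rho L_{\mathcal F}L_{\mathcal G}B_Z$,

$$\widehat{\mathcal R}_Z(\{u_f\})=\frac1mE_\epsilon\sup_f\int_I\psi_f'(v)\sum_j\epsilon_j\mathbf 1\{v<g^*(z_j)\}\,dv\le\frac{2K}{\sqrt m},$$

because for each $v$ the sum has second moment at most $m$.

Since $\delta<1/3$, we have $4/\sqrt m\le5\tau_m$. Lemma 4.1 therefore gives $D_2\le(5+2\sqrt3)K\tau_m$ with probability at least $1-\delta$. Keep the bounds on $D_1$ and $D_3$, with $u=\rho L_{\mathcal F}g$ in row 3. As $5+4\sqrt3<12$, inequality (11) gives (6), even without its second term. $\square$

### A.4 THE PROOF OF LEMMA 4.2

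**Proof.** We first prove Szarek's (1976) inequality $\|v\|\le\sqrt2\,E|\langle\eta,v\rangle|$, following Latała & Oleszkiewicz (1994). Put $U(\eta)=|\langle\eta,v\rangle|$, and let $AU(\eta)$ be the sum of $U$ over the $d$ neighbors of $\eta$ in the cube. These neighbors sum to $(d-2)\eta$, so $AU\ge(d-2)U$. The operator $A$ multiplies a Walsh monomial of degree $j$ by $d-2j$, and the even function $U$ has no component of degree one. Hence

$$(d-2)EU^2\le E[U\cdot AU]\le d(EU)^2+(d-4)\big(EU^2-(EU)^2\big).$$

This rearranges to $\|v\|^2=EU^2\le2(EU)^2$.

By separability and monotone convergence, we may take $\mathcal G$ finite. Given numbers $a_g$ and vectors $v_g$, let $s$ and $t$ maximize $a_g+f^*(v_g)$ and $a_g-f^*(v_g)$ respectively. Then

$$\begin{aligned}E_\epsilon\max_g[a_g+\epsilon f^*(v_g)]&\le\frac{a_s+a_t}2+\frac{L_{\mathcal F}}{\sqrt2}E|\langle\eta,v_s-v_t\rangle|\\&\le E_\eta\max_g\big[a_g+\sqrt2L_{\mathcal F}\langle\eta,v_g\rangle\big].\end{aligned}$$

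The last step uses (9) and the fact that $\epsilon\eta$ is distributed as $\eta$. Apply this with $v_g=g(z_j)$ for $j=1,\dots,m$ in turn, with $a_g$ the sum of the other terms. $\square$

### A.5 THE PROOF OF LEMMA 4.3

**Proof.** Put $\ell=\log(2H\sqrt N)\ge\log2$. In the ball $\|W_i\|\le B_i$, choose a maximal set separated by $B_i/(H\sqrt N)$. By comparison of volumes, it has at most $(1+2H\sqrt N)^{w^2}\le e^{2w^2\ell}$ elements. These sets define $J\le e^{2w^2H\ell}$ networks.

Rounding the layers of a network to these sets, one at a time, moves each output by at most $\beta/\sqrt N$ in total. This changes the signed average by at most $\beta\sqrt{q/N}$.

For the rounded networks we use the finite class argument of Massart (2000). Their outputs have norm at most $\beta$, so $\cosh t\le e^{t^2/2}$ gives $E\exp(\lambda\sum_i\langle\eta_i,u(y_i)\rangle)\le e^{\lambda^2N\beta^2/2}$. By Jensen's inequality, the expected maximum of the $J$ sums is at most

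$$\inf_{\lambda>0}\Big(\frac{\log J}\lambda+\frac{\lambda N\beta^2}2\Big)=\beta\sqrt{2N\log J}.$$

Therefore $\widehat{\mathcal R}^{vec}_Y(\mathcal U)\le\beta(\sqrt q+2w\sqrt{H\ell})/\sqrt N\le4\beta w\sqrt{qH\ell/N}$. $\square$

## B SUPPLEMENTARY EXAMPLES

The three examples share one construction. Let $\phi(t)=t$, and let $p_{data}$ be the point mass at $0$, so that $\rho=1$ and $B_X=0$. Put $r=\sqrt{d_z}/2$, and let $p_z$ be the standard Gaussian conditioned on $\|z\|\le B_Z=4r$. For each set $A$ of at most $m$ points of norm at least $r$, define

$$u_A(z)=\max\{r-\mathrm{dist}(z,A),0\},\qquad u_\emptyset=0.$$

These functions are $1$-Lipschitz, take values in $[0,r]$ and vanish at $0$.

Fix $\delta,n,m$ and let $d_z\to\infty$. For independent $z,z'\sim p_z$, the law of large numbers gives $\|z\|/r\to2$ and $\|z-z'\|/r\to2\sqrt2$ in probability. Every ball of radius $r$ thus has mass at most $\Pr(\|z-z'\|\le2r)^{1/2}=o(1)$. Also, $A=Z$ is allowed with probability tending to one. On that event,

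$$\sup_Ap_zu_A=o(r),\qquad\sup_A\widehat p_zu_A=\widehat p_zu_Z=r.$$

Each violation below therefore has probability tending to one. In every example $L_{\mathcal F}=1$, and $\mathcal F$ is closed under $f\mapsto1-f$.

### B.1 THE FACTOR $L_{\mathcal G}$

Fix $0<L<1$. Take $d=d_z$ and $\mathcal G=\{g^*\}$ with $g^*(z)=Lz$, so that $L_{\mathcal G}=L$. Let $\mathcal F$ consist of the functions $\frac12\pm L\big(u_A(x/L)-\frac r2\big)$, and let $f^*$ be a constant member. Then $DG=o(r)$ and $\widehat{DG}=Lr$.

We have $\widehat{\mathcal R}_X(\mathcal F)\le Lr/(2\sqrt n)$ and $\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)\le Lr/2$, and the singleton $\mathcal G$ has complexity zero. The right side of (6) is at most $Lr\,(2/\sqrt n+L+48\tau_m)$. Since $L<1$, inequality (6) fails for large $n$ and $m$.

### B.2 THE FACTOR $\sqrt2$

Take $d=2$, $\mathcal G=\{(u_A,u_A)\}_A$ and $g^*=0$. Let $\mathcal F=\{f^*,1-f^*\}$ with $f^*(v)=\frac12+(v_1+v_2)/\sqrt2$. Then $DG=o(r)$ and $\widehat{DG}=\sqrt2\,r$.

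Both complexities of $\mathcal F$ vanish, and $\widehat{\mathcal R}^{vec}_Z(\mathcal G)\le rE\max\{\epsilon_1+\epsilon_2,0\}=r/2$. With $\kappa\widehat{\mathcal R}^{vec}_Z(\mathcal G)$ as the complexity of $\mathcal G$, the right side of (6) is at most $r(\kappa+48\sqrt2\,\tau_m)$. For every $0\le\kappa<\sqrt2$, the inequality fails for large $m$.

### B.3 DEPENDENCE ON THE NOISE SAMPLE

Take $d=1$, $\mathcal G=\{u_A\}_A$ and $\mathcal F=\{f^*,1-f^*\}$ with $f^*(v)=\frac12+v$. Choose $g^*=u_Z$ when this is allowed, and $g^*=0$ otherwise. Then $DG=o(r)$ and $\widehat{DG}=2r$.

Here $\widehat{\mathcal R}_X(\mathcal F)=0$, $\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)\le r/\sqrt m$ and $\widehat{\mathcal R}_Z(\mathcal G)\le r/2$. The right side of (6) is at most $r(1+2/\sqrt m+48\tau_m)$, so the inequality fails for large $m$. To apply the bound to a trained pair, its gap should be evaluated on fresh noise.
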